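# The Optimal Annealing Time of the Wasserstein Gradient Flow for Fredholm Equations with a Positive Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Fredholm equation of the first kind can be solved by running the Wasserstein gradient flow of an entropy-penalised Kullback–Leibler divergence while the penalty is lowered to zero. We determine how long this takes in the worst case, up to constants in the exponent. We consider the mean-field flow on the $d$-dimensional torus, started from the uniform density, for smooth kernels bounded above and below. The equation is assumed to have a solution of finite entropy that is bounded below. Over a sufficiently large class of such equations, the best non-increasing schedule reaches residual $\varepsilon$ in time $\varepsilon^{-1}\exp(\Theta(\Lambda(\varepsilon)))$, where $\Lambda$ is an explicit function of the smoothness of the kernel. It has order $\varepsilon^{-d/(2s+2d)}$ for smoothness $s\ge3$, $\log^d(1/\varepsilon)$ for analytic kernels, and $\log^{d/2}(1/\varepsilon)$ for kernels as smooth as the Gaussian. The lower bound holds even for schedules tuned to the equation. The best constant penalty for the class needs time $\exp(\Theta(1/\varepsilon))$.

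## 1 Introduction

Crucinio, Doucet and Johansen propose to solve the integral equation $\mu=\rho K$ by following the Wasserstein gradient flow of $\mathrm{KL}(\mu,\rho K)-\alpha\,\mathrm{ent}(\rho)$. They leave the ergodicity of the associated McKean–Vlasov SDE open, and they study the choice of $\alpha$ numerically. Convergence for fixed $\alpha$ was later proved for a stabilised functional, without a rate, by Crucinio et al. (2024), using Hu et al. (2021). To solve the equation itself one must let $\alpha$ tend to zero. We ask how long the flow then has to run, and how $\alpha$ should be chosen.

The flow is a mean-field Langevin dynamics at temperature $\alpha$. The general theory gives a relaxation time $e^{O(1/\alpha)}$ (Chizat, 2022; Nitanda et al., 2022). With $\alpha_t\asymp1/\log t$ it gives a residual $O(\log\log t/\log t)$ (Chizat, 2022, Theorem 4.1). For general convex objectives, logarithmic cooling is necessary (Holley et al., 1989).

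Faster annealing is known for logistic classification (Suzuki et al., 2023) and for a bilevel objective at fixed multiplicative accuracy (Wang et al., 2024). Rates near equilibrium are governed by functional inequalities for the minimiser (Wang et al., 2024; Wang and Chizat, 2026). Wang et al. (2024, Section 5) suggest that the dependence of the minimiser's log-Sobolev constant on the temperature could lead to better schedules. For flows without noise, rates have been obtained for particular quadratic energies (Chizat et al., 2026; Lin and Rigollet, 2026).

We answer the question, in the worst-case sense, for equations on the torus with a smooth positive kernel and a solution that has finite entropy and is bounded below. Suppose that $K$ can be approximated to accuracy $\omega(n)$ by trigonometric polynomials of degree less than $n$, and put

$$n_\varepsilon=\min\{n\ge1:\ \omega(n)\le\sqrt\varepsilon\,n^d\},\qquad \Lambda(\varepsilon)=n_\varepsilon^d. \tag{1}$$

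Theorem 1 shows that the optimal time to reach residual $\varepsilon$, over all non-increasing schedules, is $\varepsilon^{-1}e^{\Theta(\Lambda(\varepsilon))}$. This time is polynomial in $1/\varepsilon$ if and only if $\omega(n)\le Ce^{-cn^d}$. For example, polynomial cooling solves periodic Gaussian deconvolution with such a solution in dimensions one and two. For the class of analytic kernels, polynomial time is possible only in dimension one.

The upper bound rests on two estimates. First, positivity of the solution bounds the logarithm of the regularised minimiser in $L^1$, uniformly in $\alpha$, and hence by $C\Lambda(\alpha)$ in the supremum norm. Second, a gradient inequality holds on a neighbourhood of the minimiser that is large enough to give the factor $\varepsilon^{-1}$.

For the lower bound we construct an equation with four possible observations. At high temperature, one constraint keeps mass from accumulating in a small cell. By the time that constraint is met, the temperature is too low for the missing mass to cross a barrier created by the second constraint.

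## 2 Background

### 2.1 Fredholm Integral Equations of the First Kind

Let $\mathbb X=(\mathbb R/2\pi\mathbb Z)^d$, with Lebesgue measure normalised to mass one and coordinates in $(-\pi,\pi]$. Let $(\mathbb Y,\nu)$ be a probability space and $K(x,y)$ a Markov transition density with respect to $\nu$. We write

$$\rho K(y)=\int K(x,y)\,\rho(dx),\qquad K\zeta(x)=\int K(x,y)\zeta(y)\,\nu(dy),\qquad \rho[f]=\int f\,d\rho,$$

and $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$. Given a density $\mu$ on $\mathbb Y$, the residual, the negative entropy and the penalised functional are

$$F(\rho)=\mathrm{KL}(\mu,\rho K),\qquad H(\rho)=\int\rho\log\rho\ \ge0,\qquad E_\alpha=F+\alpha H .$$

The first variation of $F$ is $-V_\rho$, where $V_\rho=K(\mu/\rho K)$.

### 2.2 Annealed Wasserstein Gradient Flows

A *cooling schedule* is any non-increasing function $t\mapsto\alpha_t\in[0,\infty)$. It may be discontinuous and it may vanish. The annealed flow is the law $\rho_t$ of the solution of

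$$dX_t=\nabla V_{\rho_t}(X_t)\,dt+\sqrt{2\alpha_t}\,dB_t,\qquad X_0\text{ uniform on }\mathbb X, \tag{2}$$

where $B$ is a Brownian motion. Its running time is

$$\tau_\varepsilon=\inf\{t\ge0:F(\rho_t)\le\varepsilon\}.$$

We use some standard facts, valid under the assumptions of Section 3 (see Chizat, 2022, Proposition 2.3 and Lemma 3.4). For $\alpha>0$, the functional $E_\alpha$ has a unique minimiser $\pi_\alpha=e^{u_\alpha}$, and $u_\alpha-V_{\pi_\alpha}/\alpha$ is constant. Define

$$G_\alpha(\rho)=\frac{E_\alpha(\rho)-E_\alpha(\pi_\alpha)}{\alpha},\qquad I_\alpha(\rho)=\int\Big|\nabla\log\rho-\frac{\nabla V_\rho}\alpha\Big|^2d\rho .$$

Convexity of $F$ gives $G_\alpha(\rho)\le\mathrm{KL}(\rho,\hat\rho)$, where $\hat\rho\propto e^{V_\rho/\alpha}$. The log-Sobolev inequality on the torus and the perturbation lemma of Holley and Stroock (1987) then give

$$I_\alpha(\rho)\ge2e^{-\mathrm{osc}(V_\rho)/\alpha}\,G_\alpha(\rho), \tag{3}$$

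where $\mathrm{osc}=\max-\min$.

## 3 Gradient Flow Approach

Fix $m\ge2$, $\theta\in(0,1)$, $h>0$ and a sequence $\omega$. The degree of a trigonometric polynomial is its largest degree in a single variable. Our assumptions are as follows.

**(A0)** The sequence $\omega$ is positive and non-increasing, and $n^3\omega(n)$ is eventually non-increasing.

**(A1)** We have $1/m\le K\le m$. For each $n\ge1$ there is a trigonometric polynomial $K_n$ in $x$, of degree less than $n$ and with coefficients in $L^2(\nu)$, such that
$$\sup_x\|K(x,\cdot)-K_n(x,\cdot)\|_\nu\le\omega(n).$$

**(A2)** We have $\mu=\rho^\star K$ for some probability density $\rho^\star\ge\theta$ with $H(\rho^\star)\le h$.

Let $\mathcal C$ be the class of all equations $(\mathbb Y,\nu,K,\mu)$ satisfying (A1) and (A2). The solution need not be unique or continuous, and no source condition is imposed. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d,m,\theta,h,\omega$.

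By (A0), (A1) and Bernstein's inequality, the map $x\mapsto K(x,\cdot)\in L^2(\nu)$ has Hölder continuous second derivatives. The drift in (2) is therefore bounded, and Lipschitz in $x$ and in $\rho$ for the 1-Wasserstein distance. So (2) has a unique solution (Sznitman, 1991). If the schedule is positive and $C^1$, then $\rho_t$ is a positive classical solution of the Fokker–Planck equation.

**Theorem 1.** *Assume (A0). There are $c,C>0$, and a number $h_0$ depending only on $d$, such that the following hold for all sufficiently small $\varepsilon$.*

*(a) There is one cooling schedule, independent of $\varepsilon$, under which every equation in $\mathcal C$ satisfies*
$$\tau_\varepsilon\le\varepsilon^{-1}e^{C\Lambda(\varepsilon)}.$$

*(b) If $\theta\le10^{-4}$ and $h\ge h_0$, there is an equation in $\mathcal C$, depending on $\varepsilon$, for which every cooling schedule satisfies*
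$$\tau_\varepsilon\ge\varepsilon^{-1}e^{c\Lambda(\varepsilon)}.$$

*(c) If $\theta\le10^{-4}$ and $h\ge h_0$, constant schedules satisfy*
$$e^{c/\varepsilon}\le\inf_{\alpha\ge0}\ \sup_{\mathcal C}\ \tau_\varepsilon\le e^{C/\varepsilon}.$$

Part (a) is proved in this section, and parts (b) and (c) in Section 4. By (1), the function $\Lambda\ge1$ is non-increasing and tends to infinity at zero. Also $n_{\alpha/4}\le2n_\alpha$, so

$$\Lambda(\alpha/4)\le2^d\Lambda(\alpha). \tag{4}$$

### 3.1 Properties of the Functional $E_\alpha$

Throughout this subsection we fix an equation in $\mathcal C$ and $\alpha>0$, and write $\Lambda=\Lambda(\alpha)$.

With $p=\rho K$ and $q=\rho'K$, the Bregman divergence of $F$ is

$$D(\rho,\rho')=F(\rho)-F(\rho')+\int V_{\rho'}\,d(\rho-\rho')=\int\Big(\frac pq-1-\log\frac pq\Big)\mu\,d\nu .$$

Since $p,q,\mu\in[1/m,m]$, we have $D(\rho,\rho')\ge c\|p-q\|_\nu^2$. Consequently

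$$V_\rho-V_{\rho'}=K\zeta\quad\text{with}\quad\|\zeta\|_\nu\le C\sqrt{D(\rho,\rho')}. \tag{5}$$

Note that $V_{\rho^\star}=1$ and $D(\rho,\rho^\star)=F(\rho)$. The optimality condition for $\pi_\alpha$ gives

$$G_\alpha(\rho)=\alpha^{-1}D(\rho,\pi_\alpha)+\mathrm{KL}(\rho,\pi_\alpha). \tag{6}$$

Since $E_\alpha(\pi_\alpha)\le E_\alpha(\rho^\star)\le\alpha h$, we also have

$$F(\rho)\le\alpha\,(h+G_\alpha(\rho)). \tag{7}$$

The first lemma uses classical tools of approximation theory (DeVore and Lorentz, 1993).

**Lemma 2.** *Let $f$ be the sum of a constant and a function $K\zeta$ with $\|\zeta\|_\nu\le R/\sqrt\alpha$. Then*

$$\|f\|_\infty\le C\Lambda(\|f\|_1+R),\qquad \|\nabla f\|_\infty+\|\Delta f\|_\infty\le C\Lambda^3(\|f\|_1+R).$$

*Proof.* Let $n=n_\alpha$. By (A0), (A1) and (1), there are trigonometric polynomials $f_j$ of degree less than $2^jn$ such that

$$\|f-f_j\|_\infty\le\omega(2^jn)R/\sqrt\alpha\le C8^{-j}R\Lambda,\qquad j\ge0.$$

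The tensor-product de la Vallée Poussin kernel $\mathcal V$ of order $n$ satisfies $\mathcal V*f_0=f_0$, $\|\mathcal V\|_1\le3^d$ and $\|\mathcal V\|_\infty\le(3n)^d$. Hence

$$\|f\|_\infty\le\|\mathcal V*f\|_\infty+(1+3^d)\|f-f_0\|_\infty\le C\Lambda(\|f\|_1+R).$$

Now apply Bernstein's inequality to each term of $f=f_0+\sum_j(f_{j+1}-f_j)$. This bounds the first and second derivatives of $f$ by $Cn^2(\|f\|_\infty+R\Lambda)$. The second claim follows because $n\le\Lambda$. □

Positivity of the solution is used only in the next result.

**Proposition 3.** *We have $\|u_\alpha\|_\infty\le C\Lambda$ and $\|\nabla u_\alpha\|_\infty\le C\Lambda^3$.*

*Proof.* Write $u=u_\alpha$. By (6) and $E_\alpha(\pi_\alpha)\ge0$,

$$H(\rho^\star)-\rho^\star[u]=\mathrm{KL}(\rho^\star,\pi_\alpha)\le G_\alpha(\rho^\star)\le H(\rho^\star).$$

So $\rho^\star[u]\ge0$. Young's inequality gives $\rho^\star u_+\le\rho^\star\log\rho^\star-\rho^\star+e^{u_+}$. Since $\int e^{u_+}\le2$, we obtain $\rho^\star[u_+]\le h+1$. Therefore

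$$\theta\|u\|_1\le\rho^\star[|u|]\le2\rho^\star[u_+]\le2(h+1).$$

By (7), $F(\pi_\alpha)\le\alpha h$. Applying (5) to $\pi_\alpha$ and $\rho^\star$ shows that $u$ satisfies the hypothesis of Lemma 2 with $R=C$. That lemma gives both bounds. □

Inequality (3) involves $V_\rho$ rather than $V_{\pi_\alpha}$. The next proof uses $I_\alpha$ itself to control the difference between them.

**Proposition 4.** *There is $C_1\ge1$ such that, with $\delta=e^{-C_1\Lambda}$, every positive $C^1$ density $\rho$ with $G_\alpha(\rho)\le\delta$ satisfies*
$$I_\alpha(\rho)\ge\delta\,G_\alpha(\rho).$$

*Proof.* The claim is immediate if $I_\alpha(\rho)>\delta$, so assume $I_\alpha(\rho)\le\delta$. The constants below do not depend on $C_1$.

Write $u=u_\alpha$ and $\pi=\pi_\alpha$. Let $w$ be $(V_\rho-V_\pi)/\alpha$ minus its Lebesgue mean, and put $S=\|w\|_1+\sqrt\delta$. By (5) and (6), Lemma 2 applies to $w$ with $R=C\sqrt\delta$. Thus

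$$\|w\|_\infty\le C\Lambda S,\qquad\|\nabla w\|_\infty+\|\Delta w\|_\infty\le C\Lambda^3S. \tag{8}$$

By (6) and Pinsker's inequality, $\|\rho-\pi\|_1\le\sqrt{2\delta}$.

Let $\xi=\nabla\log\rho-\nabla u-\nabla w$, so that $\rho[|\xi|^2]=I_\alpha(\rho)\le\delta$. Integrating by parts, and using $\pi[\Delta w+\nabla u\cdot\nabla w]=0$, we find

$$\rho[|\nabla w|^2]=-\int(\Delta w+\nabla u\cdot\nabla w)\,d(\rho-\pi)-\rho[\nabla w\cdot\xi].$$

By (8) and Proposition 3, the right-hand side is at most $C\Lambda^6\sqrt\delta\,S$. Replacing $\rho$ by $\pi$ on the left costs at most $C\Lambda^6\sqrt\delta\,S^2$.

Since $\pi\ge e^{-C\Lambda}$, the Poincaré inequality on the torus gives $\|w\|_1^2\le e^{C\Lambda}\pi[|\nabla w|^2]$. Together with $\delta\le\sqrt\delta\,S$, this yields

$$S^2\le e^{C'\Lambda}\sqrt\delta\,(S+S^2).$$

For large $C_1$ we have $e^{C'\Lambda}\sqrt\delta\le1/2$, and hence $S\le1$. Then (8) and Proposition 3 give $\mathrm{osc}(V_\rho)/\alpha=\mathrm{osc}(u+w)\le C''\Lambda$. The claim follows from (3) once $C_1\ge C''$. □

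### 3.2 Gradient Flow under Cooling

We now differentiate the free energy gap along the flow, as is usual in the analysis of annealing (Miclo, 1992; Chizat, 2022).

**Theorem 5.** *Assume (A0)–(A2). There is $C_0$ such that every positive $C^1$ schedule with*

$$\alpha_0\ge C_0,\qquad 0\le\frac{d}{dt}\frac1{\alpha_t}\le e^{-C_0\Lambda(\alpha_t)} \tag{9}$$

*satisfies, for all $t\ge0$,*

$$F(\rho_t)\le(h+1)\alpha_t,\qquad\mathrm{KL}(\rho_t,\pi_{\alpha_t})\le e^{-\Lambda(\alpha_t)}.$$

*Proof.* We first smooth $\Lambda$. Take a smooth probability density $\chi$ supported in $(1,2)$, and set

$$\tilde\Lambda(\beta)=\int\Lambda\big(1/(s\beta)\big)\chi(s)\,ds,\qquad\delta(\beta)=e^{-C_1\tilde\Lambda(\beta)}.$$

The function $\tilde\Lambda$ is smooth and non-decreasing. By (4),

$$\Lambda(1/\beta)\le\tilde\Lambda(\beta)\le2^d\Lambda(1/\beta),\qquad \beta\tilde\Lambda'(\beta)\le C\tilde\Lambda(\beta).$$

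In particular $\beta|\delta'(\beta)|\le C_2$ for a constant $C_2$.

Put $\beta_t=1/\alpha_t$. By (6) and (7), it suffices to show that $G_{\alpha_t}(\rho_t)<\delta(\beta_t)$ for all $t$. Write

$$G_{\alpha_t}(\rho_t)=\Psi(t)-\Phi(\beta_t),$$

where $\Psi(t)=\beta_tF(\rho_t)+H(\rho_t)$ and $\Phi(\beta)=\min(\beta F+H)$. Since $0\le F\le2\log m$, the function $\Phi$ is non-negative, continuous and non-decreasing. For large $C_0$,

$$G_{\alpha_0}(\rho_0)\le2\beta_0\log m<\delta(1)\le\delta(\beta_0).$$

Suppose that $t>0$ is the first time at which $G_{\alpha_t}(\rho_t)=\delta(\beta_t)$. For $s<t$, monotonicity of $\Phi$ gives $\Psi(t)-\Psi(s)\ge\delta(\beta_t)-\delta(\beta_s)$. Hence

$$\dot\Psi(t)\ge-C_2\alpha_t\dot\beta_t .$$

On the other hand, the energy identity, Proposition 4 and (7) give

$$\dot\Psi(t)=-\alpha_tI_{\alpha_t}(\rho_t)+\dot\beta_tF(\rho_t)\le\alpha_t\big(-\delta(\beta_t)^2+(h+1)\dot\beta_t\big).$$

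Therefore $(C_2+h+1)\dot\beta_t\ge\exp(-2^{d+1}C_1\Lambda(\alpha_t))$. This contradicts (9) when $C_0$ is large. □

*Proof of Theorem 1(a).* Let $\beta_0=1/C_0$ and $\dot\beta_t=e^{-C_0\tilde\Lambda(\beta_t)}$. The schedule $\alpha_t=1/\beta_t$ satisfies (9). It reaches $\beta=(h+1)/\varepsilon$ by time $\beta e^{C_0\tilde\Lambda(\beta)}$, and then $F(\rho_t)\le\varepsilon$. By (4), this time is at most $\varepsilon^{-1}e^{C\Lambda(\varepsilon)}$. □

**Remark 6.** If (9) holds and $\alpha_t\to0$, then $\rho_t$ converges in $L^1$ to the maximum entropy solution $\rho^\dagger$ of the equation. Indeed, (6) gives $\mathrm{KL}(\rho^\dagger,\pi_\alpha)\le H(\rho^\dagger)-H(\pi_\alpha)$. Every weak limit point of $\pi_\alpha$ solves the equation, so the right-hand side tends to zero by lower semicontinuity of $H$. Theorem 5 and Pinsker's inequality finish the argument.

## 4 Nonlinear SDE Approach

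A lower bound for all schedules must also cover flows that are far from equilibrium, so we work directly with (2). In the next proposition and in Sections 4.1–4.3, constants depend only on $d$.

**Proposition 7.** *There are integers $k,n_0$ and constants $c_0,\bar C>0$ with the following property. For all $n\ge n_0$ and $0<\sigma\le n^{-d}/2$, there is an equation on a four-point space $\mathbb Y$ such that:*

*(i) $K$ is a trigonometric polynomial in $x$ of degree less than $4kn$, and $|K-1|\le\sigma n^d$.*

*(ii) There is a solution with $10^{-4}\le\rho^\star\le\bar C$.*

*(iii) If $\alpha_t\ge10\sigma^2$ for all $t$, then $F(\rho_t)>c_0\sigma^2$ for all $t$.*

*(iv) If $0<\bar\alpha\le10\sigma^2$ and the cooling schedule takes no value in $(\bar\alpha,10\sigma^2)$, then*
$$F(\rho_t)>c_0\sigma^2\quad\text{for all}\quad t\le\sigma^{-2}\exp(c_0n^d\sigma^2/\bar\alpha).$$

With $\bar\alpha=10\sigma^2$, statement (iv) applies to every cooling schedule.

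### 4.1 Construction of the Equation

Let $Q=(-\pi/n,\pi/n)^d$. Call a probability measure $\rho$ *spread* if

$$\rho\{x:\ |x_i|<j_i\pi/n\ \text{for all }i\}\le\prod_{i=1}^d\frac{j_i}n\qquad\text{for all integers }j_1,\dots,j_d\ge1 .$$

The uniform measure is spread, and every spread measure satisfies $\rho(Q)\le n^{-d}$.

**Lemma 8.** *There are constants $k$ and $C_*$ such that, for each $n\ge2$, some trigonometric polynomial $W$ of degree less than $2kn$ has the following properties.*

*(a) $0\le W\le W(0)=1$. In each variable, $W$ is even and non-increasing on $[0,\pi]$.*

*(b) $W<1/16$ outside $Q$.*

*(c) $|\nabla W|\le Cn$ and $|\Delta W|\le Cn^2$ everywhere, and $|\nabla W|\ge cn$ on $\{1/16\le W\le1/8\}$.*

*(d) $\rho[W+|\nabla W|/n]\le C_*n^{-d}$ for every spread $\rho$.*

*Proof.* Let

$$J(r)=\Big(\frac{\sin(nr/2)}{n\sin(r/2)}\Big)^4,\qquad U(s)=\frac1Z\int_s^\pi J(r)\sin r\,dr,$$

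with $Z$ chosen so that $U(0)=1$. Then $U$ is an even trigonometric polynomial of degree less than $2n$. It decreases from $1$ to $0$ on $[0,\pi]$.

On $[0,\pi]$ we have $J(r)\le\min\{1,(\pi/(nr))^4\}$, and on $[0,\pi/n]$ we have $J\ge(2/\pi)^4$. Hence $Z\asymp n^{-2}$, and

$$U(s)+|U'(s)|/n\le C(1+n|s|)^{-2}\ \text{ for }|s|\le\pi,\qquad -U'(s)\ge cn^2s\ \text{ for }0\le s\le\pi/n. \tag{10}$$

In particular $U(\pi/n)\le1-c'$ for an absolute constant $c'\in(0,1)$. Choose $k$ with $(1-c')^k<1/16$ and put $W(x)=\prod_iU(x_i)^k$. This gives (a) and (b).

The upper bounds in (c) follow from Bernstein's inequality. If $1/16\le W(x)\le1/8$, then $x\in Q$, and $|x_i|\ge c/n$ for some $i$. By (10), $|\partial_iW|\ge kW|U'(x_i)|\ge cn$.

For (d), the first bound in (10) gives $W+|\nabla W|/n\le C\prod_i(1+n|x_i|)^{-2}$. Now use

$$(1+n|s|)^{-2}\le C\sum_{j\ge1}j^{-3}\,\mathbf 1\{|s|<j\pi/n\}$$

in each variable, together with $\sum_j j^{-2}<\infty$. □

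**The solution.** Put

$$z_0(x)=1-\cos(nx_1),\qquad P(s)=s(2s-1),\qquad\theta_0=10^{-4}.$$

On $[0,1]$ we have $|P(s)|\le s$, $P(s)\le\mathbf 1\{s>1/2\}$ and $|P'|\le3$.

The measure of $\Sigma=\{z_0\le\theta_0\}$ is positive and independent of $n$. By Lemma 8(c), there is a constant $r\in(0,\pi)$ such that $W\ge3/4$ on $Q'=[-r/n,r/n]^d$. On this cube $P(W)\ge3/8$. Define

$$\rho^\star=\theta_0+\lambda\mathbf 1_{Q'}+(1-\theta_0-\lambda|Q'|)\frac{\mathbf 1_\Sigma}{|\Sigma|},\qquad M=n^d\rho^\star[P(W)],$$

where the constant $\lambda$ is determined by

$$\tfrac38\lambda(r/\pi)^d-(1+1/|\Sigma|)\,C_*=\max(4,C_*).$$

Take $n_0$ large enough that $\lambda|Q'|\le\theta_0$. Then $\rho^\star$ is a probability density, and

$$\theta_0\le\rho^\star\le\bar C:=1+\lambda+1/|\Sigma|.$$

Lemma 8(d), applied to the uniform measure, gives

$$\max(4,C_*)\le M\le\bar CC_*.$$

**The kernel.** Set

$$\eta=\frac{\theta_0}{\bar CC_*},\qquad A=\eta n^d,\qquad z=z_0+AW,\qquad g=\frac{n^dP(W)}M,\qquad\kappa=\Big(\frac{\eta M}{100}\Big)^{1/2}.$$

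Then $z\ge0$, $\rho^\star[g]=1$ and $\eta C_*\le1$. Moreover $\rho^\star[z_0]\le4\theta_0$ and $A\rho^\star[W]\le\theta_0$, so

$$\bar z:=\rho^\star[z]\le10^{-3}.$$

Let $f_1=z-\bar z$ and $f_2=\kappa(1-g)$. Both are bounded in absolute value by $n^d$ for large $n$. Let $\nu$ be uniform on $\mathbb Y=\{1,2\}\times\{+,-\}$, and define

$$K(x,(j,\pm))=1\pm\sigma f_j(x),\qquad\mu\equiv1 .$$

Since $\rho^\star[f_j]=0$, we have $\mu=\rho^\star K$. This proves (i) and (ii).

**The drift.** Writing $e_j=\rho[f_j]$, a direct computation gives

$$F(\rho)=-\frac14\sum_j\log(1-\sigma^2e_j^2),\qquad\nabla V_\rho=-\sigma^2\sum_j\gamma_je_j\nabla f_j,$$

where $\gamma_j=\frac1{2(1-\sigma^2e_j^2)}\in[\frac12,\frac23]$. Since $\kappa^2\ge\eta/25$, it follows that

$$F(\rho)\ge\eta\sigma^2/400\qquad\text{whenever }\rho[g]\le1/2. \tag{11}$$

Along the flow, the drift is

$$\nabla V_{\rho_t}=-\sigma^2\Big(a_t\nabla z_0+A\big(a_t-b_tP'(W)\big)\nabla W\Big), \tag{12}$$

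with continuous coefficients

$$a_t=\gamma_1\,(\rho_t[z]-\bar z),\qquad b_t=\frac{\gamma_2}{100}\,(1-\rho_t[g]). \tag{13}$$

### 4.2 High Temperature

Fix a cooling schedule and let $t_1=\inf\{t:\alpha_t<10\sigma^2\}\in[0,\infty]$.

**Lemma 9.** *If $a_s\ge3|b_s|$ for all $s\le t$, then $\rho_t$ is spread.*

*Proof.* Let $Y^1,\dots,Y^d$ be diffusions on the circle with uniform initial laws and noise coefficient $\sqrt{2\alpha_s}$. Give $Y^1$ the drift $q_1(s,y)=-\sigma^2a_sn\sin(ny)$, and give the others the drift $q_i=0$. The law of $Y^i_t$ is invariant under rotation by $2\pi/n$. Hence

$$\mathbb P(|Y^i_t|<j\pi/n)\le j/n .$$

Let $\chi_i\ge0$ be smooth even functions on the circle, non-increasing on $[0,\pi]$. Put

$$v_i(s,y)=\mathbb E[\chi_i(Y^i_t)\mid Y^i_s=y].$$

These functions are non-negative, smooth and even in $y$, and Lipschitz in $s$. The derivative $\psi=\partial_yv_i$ solves

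$$\partial_s\psi+\alpha_s\partial_y^2\psi+\partial_y(q_i\psi)=0.$$

It vanishes at $y=0$ and $y=\pi$, and it is non-positive on $[0,\pi]$ at time $t$. Gronwall's lemma, applied backwards in time to $\int_0^\pi\psi_+^2$, shows that $\psi\le0$ on $[0,\pi]$ for all $s\le t$.

Let $v(s,x)=\prod_iv_i(s,x_i)$. By Lemma 8(a), $\nabla W\cdot\nabla v\ge0$. Itô's formula and (12) give, for almost every $s$,

$$\frac d{ds}\rho_s[v(s,\cdot)]=-\sigma^2A\,\rho_s\big[(a_s-b_sP'(W))\,\nabla W\cdot\nabla v\big]\le0 .$$

Therefore $\rho_t[\prod_i\chi_i(x_i)]\le\prod_i\mathbb E\chi_i(Y^i_t)$. To conclude, let $\chi_i$ increase to the indicator of $\{|y|<j_i\pi/n\}$. □

**Lemma 10.** *For every finite $t\le t_1$, the measure $\rho_t$ is spread and $\rho_t[g]\le1/4$.*

*Proof.* Suppose that $\rho_t$ is spread. Since $-W\le P(W)\le\mathbf 1_Q$ and $M\ge\max(4,C_*)$, we have $-1\le\rho_t[g]\le1/4$. Also $\rho_t[z]\le2+\eta C_*\le3$. By (13),

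$$0<b_t\le1/75,\qquad a_t\le2. \tag{14}$$

Let $t_*$ be the first time at which $a_t\le3|b_t|$. Since $\rho_0[z_0]=1$, we have $a_0\ge0.49$, so $t_*>0$. Suppose that $t_*$ is finite and $t_*\le t_1$. By Lemma 9, $\rho_t$ is spread on $[0,t_*]$, so (14) holds there.

Let $y_t=\rho_t[z_0]$. We have $\Delta z_0=n^2(1-z_0)$ and $|\nabla z_0|\le n$. Using (12), (14) and Lemma 8(d), for almost every $t<t_*$,

$$\dot y_t\ge\alpha_tn^2(1-y_t)-\sigma^2\big(2n^2+3An\,\rho_t[|\nabla W|]\big)\ge n^2\big(\alpha_t(1-y_t)-5\sigma^2\big).$$

Because $\alpha_t\ge10\sigma^2$, the right-hand side is non-negative whenever $y_t\le1/2$. As $y_0=1$, it follows that $y_{t_*}\ge1/2$. Then

$$a_{t_*}\ge\tfrac12\big(\tfrac12-10^{-3}\big)>\tfrac3{75}\ge3|b_{t_*}|,$$

which contradicts the definition of $t_*$. So Lemma 9 applies at every finite $t\le t_1$. □

Lemma 10 and (11) prove (iii) for any $c_0<\eta/400$.

### 4.3 Low Temperature

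To prove (iv), let $t_2=\inf\{t:\rho_t[g]\ge1/2\}$. By (11), it suffices to bound $t_2$ from below. We may assume that $t_2<\infty$. Then $t_1<t_2$ by Lemma 10. Since the schedule is non-increasing, $\alpha_t\le\bar\alpha$ for all $t>t_1$.

**Mass must cross a shell.** At time $t_1$ we have $\rho_{t_1}(Q)\le n^{-d}$. At time $t_2$,

$$\rho_{t_2}\{W>1/2\}\ge\rho_{t_2}[P(W)]=Mn^{-d}/2\ge2n^{-d}.$$

By Lemma 8(b) and continuity of paths, the event

$$\mathcal E=\{W(X_{t_1})<1/16,\ \text{and }W(X_t)=1/8\text{ for some }t\in[t_1,t_2]\}$$

has probability at least $n^{-d}$.

**The drift opposes the crossing.** For $t\le t_2$, equation (13) and $z\ge0$ give $b_t\ge1/400$ and $a_t\ge-1/1500$. On the shell $\{1/16\le W\le1/8\}$ we have $P'(W)\le-1/2$. There the quantity $\tilde a=a_t-b_tP'(W)$ satisfies

$$\tilde a\ge a_t+\frac1{800}\ge\frac1{2000},\qquad|a_t|\le2\tilde a .$$

On the shell, Lemma 8(c) also gives $|\nabla z_0|\le C|\nabla W|$ and $|\Delta W|\le C|\nabla W|^2$. Since $A=\eta n^d$, we obtain from (12), for large $n_0$,

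$$\nabla V_{\rho_t}\cdot\nabla W\le-\sigma^2\tilde a\,(A-2C)|\nabla W|^2\le-\frac{\sigma^2A}{4000}|\nabla W|^2. \tag{15}$$

**Crossing is unlikely.** Define $\varphi(s)=e^s-1-s-s^2/2$ for $s\ge0$, and $\varphi(s)=0$ for $s\le0$. This function is $C^2$ and non-decreasing, and $\varphi''\le2\varphi'+1$. Put

$$\ell=\frac{\sigma^2A}{10^4\,\bar\alpha}\ \ge\ \frac A{10^5},\qquad\phi(x)=\varphi\big(\ell\,(W(x)-1/16)\big).$$

Let $\mathcal L_t=\alpha_t\Delta+\nabla V_{\rho_t}\cdot\nabla$. For $t_1<t\le t_2$, inequality (15) gives, on the shell,

$$\mathcal L_t\phi\le|\nabla W|^2\Big\{\ell\varphi'\Big(2\bar\alpha\ell+C\bar\alpha-\frac{\sigma^2A}{4000}\Big)+\bar\alpha\ell^2\Big\}.$$

Here $2\bar\alpha\ell=\sigma^2A/5000$ and $\bar\alpha\le10\sigma^2$, so the inner bracket is negative for large $n_0$. Also $\mathcal L_t\phi=0$ where $W<1/16$. Hence

$$\mathcal L_t\phi\le C\sigma^2\ell^2n^2\qquad\text{on }\{W\le1/8\}.$$

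On the event $\{W(X_{t_1})<1/16\}$, apply Itô's formula to $\phi(X_t)$ from time $t_1$. Stop at $t_2$ or when $W(X_t)$ first equals $1/8$, whichever is earlier. This gives

$$n^{-d}\varphi(\ell/16)\le\mathbb P(\mathcal E)\,\varphi(\ell/16)\le C\sigma^2\ell^2n^2\,(t_2-t_1).$$

Since $\ell\ge\eta n^d/10^5$, we have $n^{d+2}\le C\ell^3$. For large $n_0$ we conclude that $t_2\ge\sigma^{-2}e^{\ell/32}$. This proves (iv) with $c_0=\eta/(32\cdot10^4)$, and completes the proof of Proposition 7. □

### 4.4 Optimal Running Times

Set $h_0=\log\bar C$, and assume $\theta\le10^{-4}$ and $h\ge h_0$. The equation of Proposition 7 belongs to $\mathcal C$ whenever

$$\sigma n^d\le\min\{1/2,\ \omega(4kn)\}. \tag{16}$$

Indeed, (A2) follows from (ii). For (A1), take $K_j=K$ when $j\ge4kn$, and $K_j=1$ otherwise.

*Proof of Theorem 1(b).* Fix $L\ge4k$ with $L^d\ge c_0^{-1/2}$. Take

$$\sigma^2=\varepsilon/c_0,\qquad n=\lfloor(n_\varepsilon-1)/L\rfloor.$$

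For small $\varepsilon$ we have $n\ge n_0$, $n^d\ge c\Lambda(\varepsilon)$ and $\omega(n_\varepsilon-1)\le1/2$. By minimality of $n_\varepsilon$,

$$\sigma n^d\le\sqrt\varepsilon\,(n_\varepsilon-1)^d<\omega(n_\varepsilon-1)\le\omega(4kn).$$

So (16) holds. Proposition 7(iv) with $\bar\alpha=10\sigma^2$ gives

$$\tau_\varepsilon\ge c_0\varepsilon^{-1}e^{c_0n^d/10}$$

for every cooling schedule. The prefactor $c_0$ can be absorbed because $\Lambda(\varepsilon)\to\infty$. □

*Proof of Theorem 1(c).* For the lower bound, take $n=n_0$ and fix $\sigma_0>0$ satisfying (16). Let $\varepsilon\le c_0\sigma_0^2$.

If $\alpha\ge10\varepsilon/c_0$, choose $\sigma^2=\varepsilon/c_0$. Then $\tau_\varepsilon=\infty$ by Proposition 7(iii). If $\alpha<10\varepsilon/c_0$, choose $\sigma=\sigma_0$ and $\bar\alpha=10\varepsilon/c_0$. Then $\tau_\varepsilon\ge e^{c/\varepsilon}$ by Proposition 7(iv).

The upper bound is the argument of Chizat (2022) and Nitanda et al. (2022). Take $\alpha=\varepsilon/(h+1)$. Since $0\le V_\rho\le m^2$, inequality (3) gives

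$$\frac d{dt}G_\alpha(\rho_t)\le-2\alpha e^{-m^2/\alpha}G_\alpha(\rho_t),\qquad G_\alpha(\rho_0)\le\frac{2\log m}{\alpha}.$$

So $G_\alpha(\rho_t)\le1$ by time $e^{C/\varepsilon}$, and (7) concludes. □

## 5 Examples

### 5.1 Smoothness Classes

Let $T(\varepsilon)$ be the infimum over cooling schedules of $\sup_{\mathcal C}\tau_\varepsilon$, with $\theta\le10^{-4}$ and $h\ge h_0$. Solving (1) and applying Theorem 1 gives the following table, for any $L,r>0$.

| Kernels | $\omega(n)$ | $T(\varepsilon)$ |
|---|---|---|
| Smoothness $s\ge3$ | $Ln^{-s}$ | $\exp\big(\Theta(\varepsilon^{-d/(2s+2d)})\big)$ |
| Analytic | $Le^{-rn}$ | $\varepsilon^{-1}\exp\big(\Theta(\log^d(1/\varepsilon))\big)$ |
| Gaussian smoothness | $Le^{-rn^2}$ | $\varepsilon^{-1}\exp\big(\Theta(\log^{d/2}(1/\varepsilon))\big)$ |

In every row, the best constant temperature for the class needs time $e^{\Theta(1/\varepsilon)}$.

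**Corollary 11.** *Assume (A0), $\theta\le10^{-4}$ and $h\ge h_0$. Then $T(\varepsilon)$ is bounded by a power of $1/\varepsilon$ as $\varepsilon\to0$ if and only if $\omega(n)\le Ce^{-cn^d}$ for some $c,C>0$.*

*Proof.* By Theorem 1, a polynomial bound is equivalent to $\Lambda(\varepsilon)\le C'\log(1/\varepsilon)$ for some $C'$ and all small $\varepsilon$. The stated decay of $\omega$ implies this bound, by (1).

Conversely, suppose that the bound holds, and take $\varepsilon=e^{-n^d/C'}$ with $n$ large. Then $n_\varepsilon\le n$, so $\omega(n)\le\omega(n_\varepsilon)\le n^de^{-n^d/(2C')}$. □

### 5.2 Gaussian Deconvolution

Let $\mathbb Y=\mathbb X$ with uniform $\nu$, and consider the wrapped Gaussian kernel

$$K(x,y)=\sum_{j\in\mathbb Z^d}e^{-\sigma_K^2|j|^2/2}\,e^{ij\cdot(y-x)}.$$

It satisfies (A1) with $\omega(n)=Le^{-\sigma_K^2n^2/2}$, for suitable $L$ and $m$.

If $d\le2$, there are $c,q>0$ such that $e^{-C_0\Lambda(\alpha)}\ge c\min(1,\alpha^q)$ for all $\alpha>0$. The schedule $\alpha_t=\alpha_0(1+t)^{-1/(q+1)}$ then satisfies (9) for large $\alpha_0$. Under (A2), Theorem 5 gives

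$$\mathrm{KL}(\mu,\rho_tK)\le C(1+t)^{-1/(q+1)}\qquad\text{for all }t\ge0 .$$

No smoothness of $\rho^\star$ is needed. For $d\ge3$, Theorem 1(a) gives a quasi-polynomial running time. The matching lower bound is for the smoothness class, and we do not claim it for the Gaussian kernel itself.

### 5.3 Solutions That Vanish

Suppose that (A0) and (A1) hold and that $\mu=\rho^\star K$ with $H(\rho^\star)\le h$, but that $\rho^\star$ is not bounded below. The modified data $\tilde\mu=(\mu+\rho_0K)/2$ have the solution $(\rho^\star+1)/2$, which satisfies (A2) with $\theta=1/2$.

Run (2) with $\tilde\mu$ and a schedule satisfying (9). By Theorem 5, the signed density $2\rho_t-1$ satisfies

$$\|(2\rho_t-1)K-\mu\|_\nu^2=4\|\rho_tK-\tilde\mu\|_\nu^2\le C\alpha_t .$$

So, if a signed approximation is acceptable, the upper bound extends in this norm to every such equation.

**Remark 12.** All the results concern the mean-field flow in continuous time, with exact data and a uniform initial law. The constants depend on the dimension. Section 4.3 uses monotonicity of the schedule, and we leave open whether repeated reheating can beat the bound of Theorem 1(b).

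## References

L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. *Transactions on Machine Learning Research*, 2022. arXiv:2202.01009.

L. Chizat, M. Colombo, R. Colombo, and X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.

F. R. Crucinio, A. Doucet, and A. M. Johansen. Solving Fredholm integral equations of the first kind via Wasserstein gradient flow. Manuscript.

F. R. Crucinio, V. De Bortoli, A. Doucet, and A. M. Johansen. Solving Fredholm integral equations of the first kind via Wasserstein gradient flows. arXiv:2209.09936; journal version in *Stochastic Processes and their Applications*, 2024.

R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *Journal of Statistical Physics*, 46:1159–1194, 1987.

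R. Holley, S. Kusuoka, and D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. *Journal of Functional Analysis*, 83:333–347, 1989.

K. Hu, Z. Ren, D. Šiška, and Ł. Szpruch. Mean-field Langevin dynamics and energy landscape of neural networks. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 57:2043–2065, 2021.

Z. Lin and P. Rigollet. Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies. arXiv:2609.27008, 2026.

L. Miclo. Recuit simulé sur $\mathbb R^n$. Étude de l'évolution de l'énergie libre. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 28:235–266, 1992.

A. Nitanda, D. Wu, and T. Suzuki. Convex analysis of the mean field Langevin dynamics. In *AISTATS*, 2022.

T. Suzuki, D. Wu, K. Oko, and A. Nitanda. Feature learning via mean-field Langevin dynamics: classifying sparse parities and beyond. In *Advances in Neural Information Processing Systems*, 2023.

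A.-S. Sznitman. Topics in propagation of chaos. In *École d'été de probabilités de Saint-Flour XIX—1989*, pages 165–251. Springer, 1991.

G. Wang and L. Chizat. Local convergence of mean-field Langevin dynamics: from gradient flows to linearly monotone games. arXiv:2602.11999, 2026.

G. Wang, A. Mousavi-Hosseini, and L. Chizat. Mean-field Langevin dynamics for signed measures via a bilevel approach. arXiv:2406.17054, 2024.
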